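# Learning Convex Combinations of Radial Kernels with a Number of Atoms Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyriou, Micchelli and Pontil proved that a regularization functional is minimized over the convex hull of continuously parameterized kernels by a mixture of at most $m+1$ of them, where $m$ is the sample size. We show that for Gaussian kernels the dependence on $m$ disappears once a factor $1+\varepsilon$ in the objective is tolerated. If the inputs lie in $\mathbb R^d$ and the variances range over an interval with endpoint ratio $\kappa\ge2$, the number of Gaussians needed for all samples, losses and regularization parameters is of exact order $\log\kappa\,\big(\log(1/\varepsilon)+\sqrt{d\log(1/\varepsilon)}\big)$. For fixed $d$ and $\kappa$ we also find the leading constant as $\varepsilon\to0$. In arbitrary dimension a number polylogarithmic in $m$ suffices. The tolerance cannot be removed: for $m\ge16$, every mixture of $m$ Gaussians is the unique optimal kernel for some sample of size $m$.

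## 1 Introduction

Kernel methods fit a function to examples $(x_j,y_j)$, $j\in\mathbb N_m:=\{1,\dots,m\}$, by minimizing

$$Q_\mu(f,K)=Q(f(x_1),\dots,f(x_m))+\mu\|f\|_K^2 \tag{1}$$

over the reproducing kernel Hilbert space of a kernel $K$. Here $\mu>0$, and the loss $Q:\mathbb R^m\to\mathbb R_+$ depends on the outputs. The infimum $Q_\mu(K)$ of (1) can in turn be used to choose the kernel [12, 14]. Argyriou, Micchelli and Pontil [1] studied the problem

$$Q_\mu(\mathcal K):=\inf\{Q_\mu(K):K\in\mathcal K\},\qquad \mathcal K=\Big\{\int_\Omega G(\omega)\,dp(\omega):p\in\mathcal P\Big\}, \tag{2}$$

where $G$ is a continuous family of basic kernels on a compact set $\Omega$ and $\mathcal P$ is the set of probability measures on $\Omega$. Their main theorem provides an optimal $p$ with at most $m+1$ atoms, and their leading example is the Gaussian family.

The number of atoms determines the cost of evaluating the learned kernel, so we ask how small it can be made. For an exact minimizer, the bound $m+2$ of [14] and the bound $m+1$ of [1] can be lowered to $m$ by a boundary argument. That argument goes back to Elfving [6] and underlies general representer theorems [4].

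For approximate minimizers, three kinds of estimates follow from known work.

- Greedy methods use $O(1/\varepsilon)$ atoms, with a constant depending on the data and on $\mu$ [8].
- The inclusions between Gaussian spaces [16] allow variances to be rounded to a geometric grid. This gives relative error $\varepsilon$ with $O(1+d\varepsilon^{-1}\log\kappa)$ atoms, where $\kappa$ is the ratio of the extreme variances.
- Exponential sums approximate a radial kernel uniformly at a geometric rate [5, 9, 11]. For the square loss, Koyama's bound [11] gives $O(\log(4\kappa)\log(2+m/(\mu\varepsilon)))$ atoms. This number is unbounded as $m\to\infty$ or $\mu\to0$, because uniform approximation gives no relative control of the small eigenvalues of a Gram matrix.

The closest lower bounds we know concern the approximation of densities by finite Gaussian mixtures. In particular, Ma, Wu and Yang [13] obtain a lower bound of order $\log(1/\varepsilon)$ for scale mixtures.

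Let $k^*(\varepsilon)$ be the least number of Gaussians which achieves the value (2) within a factor $1+\varepsilon$, whatever the sample, its size, the loss and $\mu$. In Section 2 we reduce the study of this number to two problems of approximation in one variable. In Section 3 we prove that $k^*(\varepsilon)\sim\log(1/\varepsilon)/\log\rho$ for an explicit $\rho=\rho(\kappa)$ (see Theorem 1), and that

$$k^*(\varepsilon)\asymp\log\kappa\,\Big(\log\frac1\varepsilon+\sqrt{d\log\frac1\varepsilon}\Big) \tag{3}$$

with absolute constants (see Theorem 2). The upper bounds come from dominating any mixture, in the positive semi-definite order, by a short one. They need no convexity or continuity of the loss, and they extend to other radial families (see Corollary 1). We also give a bound which is free of the dimension (see Theorem 3). In Section 4 we show that exact minimizers can require $m$ Gaussians (see Theorem 4).

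## 2 Background and Notation

We write $K_{\mathbf x}$ for the Gram matrix of $K$ on the inputs $\mathbf x=\{x_j:j\in\mathbb N_m\}$. For matrices or kernels, $K\preceq K'$ means that $K'-K$ is positive semi-definite. By the representer theorem,

$$Q_\mu(K)=\inf\{Q(K_{\mathbf x}c)+\mu(c,K_{\mathbf x}c):c\in\mathbb R^m\}. \tag{4}$$

For the square loss $Q(w)=\|w-y\|^2$ we have

$$Q_\mu(K)/\mu=\max\{2(c,y)-(c,K_{\mathbf x}c)-\mu\|c\|^2:c\in\mathbb R^m\}, \tag{5}$$

and the only maximizer is the solution of $(K_{\mathbf x}+\mu I)c=y$.

For a finite positive measure $p$ we put $K_p=\int G\,dp$. Let $\mathcal P_k$ be the set of probability measures supported on at most $k$ points, which is weak* compact, and let $\mathcal K_k=\{K_q:q\in\mathcal P_k\}$. The first lemma is the boundary argument mentioned above [4, 6].

**Lemma 1.** *For every $K\in\mathcal K$ and $c\in\mathbb R^m$ there are $K'\in\mathcal K_m$ and $c'\in\mathbb R^m$ for which the objective in (4) is no larger. In particular, $Q_\mu(\mathcal K_m)=Q_\mu(\mathcal K)$.*

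*Proof.* Let $w=K_{\mathbf x}c$. If $w=0$, take $c'=0$. Otherwise let $\lambda\ge1$ be the largest number such that $\lambda w$ lies in the convex hull of $\{G_{\mathbf x}(\omega)c:\omega\in\Omega\}$. Carathéodory's theorem, applied in a supporting hyperplane, gives $\lambda w=K'_{\mathbf x}c$ with $K'\in\mathcal K_m$. Then $c'=c/\lambda$ satisfies $K'_{\mathbf x}c'=w$ and $(c',w)\le(c,w)$. □

For general basic kernels this cannot be improved, even approximately. Take the square loss, $y=(1,\dots,1)$ and $G_{\mathbf x}(j)=e_je_j^\top$, $j\in\mathbb N_m$. Then $Q_\mu(\mathcal K)\le\mu m^2$, while $Q_\mu(\mathcal K_{m-1})\ge1$.

The next lemma is the standard comparison principle.

**Lemma 2.** *If $\lambda\ge1$ and $K_{\mathbf x}\preceq\lambda K'_{\mathbf x}$, then $Q_\mu(K')\le\lambda Q_\mu(K)$.*

*Proof.* The range of $K'_{\mathbf x}$ contains that of $K_{\mathbf x}$. Given $c$, choose $c'$ with $K'_{\mathbf x}c'=K_{\mathbf x}c$. By the Cauchy–Schwarz inequality,
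$$(c',K'_{\mathbf x}c')^2=(c',K_{\mathbf x}c)^2\le\lambda(c',K'_{\mathbf x}c')(c,K_{\mathbf x}c).$$
Now use (4) and $Q\ge0$. □

From now on the basic kernels are Gaussians on $\mathbb R^d$. After rescaling the inputs we may write them as

$$G(s)(x,t)=e^{-\|x-t\|^2/s},\qquad s\in[1,\kappa],\quad\kappa>1.$$

With $\alpha:=d/2$ we have

$$K_p(x,t)=\int_{\mathbb R^d}e^{2i(\xi,x-t)}\gamma_p(\xi)\,d\xi,\qquad \gamma_p(\xi):=\int(s/\pi)^\alpha e^{-s\|\xi\|^2}dp(s). \tag{6}$$

The image of $\gamma_p(\xi)d\xi$ under the map $u=\|\xi\|^2$ has density

$$g_p(u):=\int g_s(u)\,dp(s),\qquad g_s(u):=\frac{s^\alpha u^{\alpha-1}e^{-su}}{\Gamma(\alpha)},\quad u>0.$$

By (6), the pointwise inequality $g_p\le g_q$ implies $K_p\preceq K_q$.

We study two quantities, both depending on $d$ and $\kappa$.

- $E_k$ is the least $\varepsilon\ge0$ such that $Q_\mu(\mathcal K_k)\le(1+\varepsilon)Q_\mu(\mathcal K)$ for all $m$, all $\mathbf x\subset\mathbb R^d$, all $Q:\mathbb R^m\to\mathbb R_+$ and all $\mu>0$. Thus $k^*(\varepsilon)=\min\{k:E_k\le\varepsilon\}$.
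- $D_k$ is the least $\varepsilon\ge0$ such that for every $p\in\mathcal P$ there is $q\in\mathcal P_k$ with $K_p\preceq(1+\varepsilon)K_q$. It exists because $g_s\le\kappa^\alpha g_1$ and $\mathcal P_k$ is compact.

Lemma 2 gives $E_k\le D_k$. Both will be compared with the Zolotarev number

$$Z_n(\kappa):=\min_{s_1,\dots,s_n\in[1,\kappa]}\ \max_{s\in[1,\kappa]}\ \prod_{j=1}^n\Big(\frac{s-s_j}{s+s_j}\Big)^2.$$

It decays like $\rho^{-n}$ (see Theorem 5 in the appendix), where

$$\rho:=\exp\Big(\frac{2\pi\,\mathbf K(1/\kappa)}{\mathbf K(\sqrt{1-\kappa^{-2}})}\Big),\qquad \mathbf K(\lambda):=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\lambda^2t^2)}}. \tag{7}$$

For a measure $\nu$, let $\hat\nu(u)=\int e^{-us}d\nu(s)$. We use the following form of the Markov–Krein theory of principal representations [10]. It is proved in the appendix.

**Lemma 3.** *Let $\nu$ be a finite positive measure on a compact interval $I$, and let $u_0<u_1<\dots<u_n$. There is a positive measure $\nu'$, supported on at most $n+1$ points of $I$, such that $\hat\nu'\ge\hat\nu$ on $[u_0,\infty)$, with equality at $u_0,\dots,u_n$.*

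This quadrature increases the spectral density at every frequency. We therefore only have to control the mass it adds, and this is a problem about the single function $s^{-\alpha}$.

**Lemma 4.** *If $S(s)=\sum_{i=1}^n\beta_ie^{-u_is}$, with all $u_i\ge0$, satisfies $0<a\le s^\alpha S(s)\le A$ on $[1,\kappa]$, then $1+D_{n+1}\le A/a$.*

*Proof.* Given $p\in\mathcal P$, apply Lemma 3 to $d\nu=s^\alpha dp$. As nodes take $0$ and the positive exponents of $S$. The measure $dq'=s^{-\alpha}d\nu'$ has at most $n+1$ atoms and satisfies $g_{q'}\ge g_p$. Its mass is

$$\int s^{-\alpha}d\nu'\le\frac1a\int S\,d\nu'=\frac1a\int S\,d\nu\le\frac Aa.$$

Normalizing $q'$ finishes the proof. □

Our lower bounds rest on the next lemma, also proved in the appendix. Consequently they all hold for the square loss alone, with any fixed $\mu$.

**Lemma 5.** *Fix $\mu>0$ and a weak\* compact set $\mathcal S\subseteq\mathcal P$. Suppose that, for the square loss and every sample, some $q\in\mathcal S$ satisfies $Q_\mu(K_q)\le(1+\varepsilon)Q_\mu(\mathcal K)$. Then for every $p\in\mathcal P$ and every bounded measurable $w\ge0$ there is $q\in\mathcal S$ such that*

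$$\int_0^\infty w\,\frac{g_p^2}{g_q}\,du\le(1+\varepsilon)\int_0^\infty w\,g_p\,du. \tag{8}$$

For bounded $v$, put $Tv(s):=\int_0^\infty v\,g_s\,du$. Suppose that $|v|\le1$ and that $Tv$ vanishes on the support of $p$, and take $w=2-v\ge1$. We have
$$\frac{g_p^2}{g_q}=\frac{(g_p-g_q)^2}{g_q}+2g_p-g_q,\qquad \int\frac{(g_p-g_q)^2}{g_q}\,du\ge\|g_p-g_q\|_1^2,$$
the second by the Cauchy–Schwarz inequality. Hence (8) yields

$$\|g_p-g_q\|_1^2+\int Tv\,dq\le2\varepsilon. \tag{9}$$

## 3 Sparsity of a Nearly Optimal Kernel

We first determine the exponential rate at which mixtures of $k$ Gaussians approach the optimum.

**Theorem 1.** *For every $d\ge1$ and $\kappa>1$ there is a constant $C=C(d,\kappa)$ such that, for all $k\ge3$,*

$$C^{-1}k^{-9}\rho^{-k}\le E_k\le D_k\le32\,(2k\kappa)^{d/2}\rho^{2-k}.$$

*In particular, $k^*(\varepsilon)=\big(\log(1/\varepsilon)+O(\log\log(1/\varepsilon))\big)/\log\rho$ as $\varepsilon\to0$.*

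*Proof.* For the upper bound we construct the sum required by Lemma 4, using the Blaschke product argument of [5].

Fix $0<\tau<1$, $U>0$ and points $s_1<\dots<s_n$ in $[1,\kappa]$. Let $\nu$ be the measure $u^{\alpha-1}du/\Gamma(\alpha)$ on $[0,U]$. Then $s^\alpha\hat\nu(s)\le1$ for $s>0$, and $s^\alpha\hat\nu(s)\to1$ uniformly on $[1,\kappa]$ as $U\to\infty$.

Lemma 3, with nodes $\tau,s_1,\dots,s_n$, gives a sum $S=\hat\nu'$ of at most $n+1$ exponentials with positive coefficients. The entire function $S-\hat\nu$ is nonnegative on $[\tau,\infty)$, so it vanishes to second order at each $s_j$. On $\operatorname{Re}z\ge\tau$ its modulus is at most $S(\tau)+\hat\nu(\tau)\le2\tau^{-\alpha}$. We divide it by a Blaschke product for this half-plane and apply the maximum principle for bounded analytic functions. This gives

$$0\le S(s)-\hat\nu(s)\le2\tau^{-\alpha}\prod_{j=1}^n\Big(\frac{s-s_j}{s+s_j-2\tau}\Big)^2,\qquad s\in[1,\kappa].$$

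Apply Lemma 4, let $U\to\infty$ and optimize over the $s_j$. The substitution $s\mapsto(s-\tau)/(1-\tau)$ then shows that

$$D_{n+2}\le2\Big(\frac\kappa\tau\Big)^\alpha Z_n\Big(\frac{\kappa-\tau}{1-\tau}\Big). \tag{10}$$

Since $s+s_j-2\tau\ge(1-\tau)(s+s_j)$, the Zolotarev number in (10) is at most $(1-\tau)^{-2n}Z_n(\kappa)$. For $\tau=1/(2n)$ this is at most $16\rho^{-n}$. Taking $n=k-2$ proves the upper bound.

We turn to the lower bound, in which constants depend only on $d$ and $\kappa$. Let $W(s)=s^\alpha(1+s)^{-\alpha-1}$. We claim that if $R$ is a product of $n\ge1$ factors $(s-s_i)/(s+s_i)$ with $s_i\in[1,\kappa]$, then there is a real function $v_R$ with

$$Tv_R=WR,\qquad\|v_R\|_\infty\le C_0n. \tag{11}$$

To see this, put $\eta=1/(2n)$. On $\operatorname{Re}z>-\eta$ we have $|R(z)|\le((1+\eta)/(1-\eta))^n\le3$. Hence $R(z)(1+z)^{-\alpha-1}$ is the Laplace transform of the real function

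$$b(u)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}e^{zu}R(z)(1+z)^{-\alpha-1}dz,$$

where $x>-\eta$ is arbitrary. Choosing $x=1/u-\eta$ gives

$$|b(u)|\le Ce^{xu}(1+x)^{-\alpha}\le C'e^{-\eta u}u^\alpha\le C'\eta^{-1}u^{\alpha-1}.$$

Thus $v_R(u)=\Gamma(\alpha)u^{1-\alpha}b(u)$ satisfies (11).

Next choose Fekete points $s_0,\dots,s_k\in[1,\kappa]$, that is, points which maximize $\prod_{i<j}|s_i-s_j|/(s_i+s_j)$. Define

$$B(s)=\prod_{i=0}^k\frac{s-s_i}{s+s_i},\qquad B_j(s)=\prod_{i\ne j}\frac{s-s_i}{s+s_i}.$$

Maximality in the variable $s_j$ gives

$$|B_j(s_j)|=\max_{[1,\kappa]}|B_j|\ge Z_k(\kappa)^{1/2}\ge\rho^{-k/2}. \tag{12}$$

These points are well separated. The denominator of $B_j$ has logarithmic derivative at most $k/2$. It therefore varies by a factor of at most $e^{1/2}$ on any subinterval of length $\min(1,\kappa-1)/k$. Markov's inequality, applied to the numerator on such subintervals, gives $|B_j'|\le Ck^3|B_j(s_j)|$ on $[1,\kappa]$. As $B_j(s_i)=0$ for $i\ne j$, we obtain $|s_i-s_j|\ge1/(Ck^3)$.

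Let $p$ be uniform on $s_0,\dots,s_k$ and let $v=v_{B^2}/(C_0(2k+2))$. Then $|v|\le1$, and $Tv$ is nonnegative and vanishes on the support of $p$. By (9), with $\mathcal S=\mathcal P_k$ and $\varepsilon=E_k$, some $q\in\mathcal P_k$ satisfies

$$\|g_p-g_q\|_1^2\le2E_k,\qquad\int WB^2\,dq\le CkE_k.$$

Since $q$ has at most $k$ atoms, one of the $k+1$ points, say $s_j$, is at distance at least $1/(Ck^3)$ from all of them. Hence $|B_j|\le Ck^3|B|$ on the support of $q$. Using $W\le1$, we get

$$\Big|\int WB_j\,dq\Big|\le Ck^3\Big(\int WB^2dq\Big)^{1/2}\le Ck^{7/2}E_k^{1/2}.$$

Moreover, by (11),

$$\Big|\int WB_j\,d(p-q)\Big|\le C_0k\,\|g_p-g_q\|_1\le CkE_k^{1/2}.$$

On the other hand, by (12),
$$\Big|\int WB_j\,dp\Big|=\frac{W(s_j)|B_j(s_j)|}{k+1}\ge\frac{\rho^{-k/2}}{Ck}.$$
The last three inequalities prove the lower bound. □

It matters here that the variances may be chosen freely. Given any fixed dictionary of $k$ variances, pick $s_0\in[1,\kappa]$ at distance at least $(\kappa-1)/(2k)$ from it. Apply (9) and (11) with $p$ the point mass at $s_0$, with $R=(s-s_0)^2/(s+s_0)^2$, and with $\mathcal S$ the set of probability measures on the dictionary. It follows that the worst relative error of the dictionary is at least $1/(Ck^2)$. Thus continuous parameterization is exponentially more economical than any fixed grid.

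The constants in Theorem 1 deteriorate with $d$ and $\kappa$. The next theorem gives the dependence on all three parameters.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$, with $\Lambda=\log\kappa$ and $L=\log(1/\varepsilon)$,*

$$C^{-1}\Lambda\,(L+\sqrt{dL})\le k^*(\varepsilon)\le\min\{k:D_k\le\varepsilon\}\le C\Lambda\,(L+\sqrt{dL}).$$

*Proof.* Let $X$ have density $g_1$. Let $Y=\mathbb E\log X-\log X$, with variance $V$ and characteristic function $\chi$, and put $H(\theta)=\theta^2/(\alpha+\theta)$. The estimates we need for these objects are collected in Lemma 6 in the appendix.

For the upper bound, set $\ell=\log(16/\varepsilon)$. If $\ell\ge\alpha\Lambda$, then (10) with $\tau=1/2$ and Theorem 5 give

$$D_{n+2}\le8(2\kappa)^\alpha e^{-\pi^2n/\log(8\kappa)}\le8e^{2\ell-\pi^2n/(4\Lambda)}.$$

This is at most $\varepsilon$ for $n=\lceil2\Lambda\ell\rceil$.

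If $\ell<\alpha\Lambda$, we use the trapezoidal rule, as in [3]. Put

$$\theta=2\ell+\sqrt{2\alpha\ell},\qquad\delta=2\pi/\theta,\qquad r=\ell/\alpha+\sqrt{2\ell/\alpha}.$$

Then $H(j\theta)\ge jH(\theta)\ge2j\ell$ for $j\ge1$. Also $\alpha r^2/(2+r)\ge\ell$ and $r\le3\Lambda$. The density of $\log X$ is $\varphi(t)=e^{\alpha t-e^t}/\Gamma(\alpha)$, and Poisson summation gives

$$\Big|\delta\sum_{j\in\mathbb Z}\varphi(t+j\delta)-1\Big|\le2\sum_{j\ge1}|\chi(j\theta)|\le2\sum_{j\ge1}e^{-j\ell}\le3e^{-\ell}.$$

Keep only the indices with $j\delta-\log\alpha\in[-r-\Lambda-\delta,\ r+\delta]$. There are at most $7\Lambda/\delta+3$ of them. The function $\varphi$ is unimodal with mode $\log\alpha$. Hence, for $t\in[0,\Lambda]$, the discarded terms contribute at most $\mathbb P(|\log(X/\alpha)|>r)\le2e^{-\ell}$.

At $t=\log s$ the retained sum has the form $s^\alpha S(s)$, where $S$ is an exponential sum with exponents $e^{j\delta}$. It lies between $1-5e^{-\ell}$ and $1+3e^{-\ell}$, and the ratio of these numbers is at most $1+\varepsilon$. Lemma 4 completes the proof of the upper bound.

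For the lower bound, suppose that $E_k\le\varepsilon$. Let $p$ be the measure under which $\log s$ is uniform on $[0,\Lambda]$. Lemma 5 with $w=1$ provides $q\in\mathcal P_k$ such that

$$\int g_p^2/g_q\,du\le1+\varepsilon,\qquad\text{and hence}\qquad\|g_p-g_q\|_1^2\le\varepsilon. \tag{13}$$

We have reached a density approximation problem of the kind studied in [13], and we treat it by deconvolution. Let $P$ and $P'$ be the laws of $\log s$ under $p$ and $q$, and let $\tilde P$ and $\tilde P'$ be their convolutions with the law of $Y$. These convolutions are the images of $g_p\,du$ and $g_q\,du$ under the bijection $u\mapsto\mathbb E\log X-\log u$.

Now put $r=\Lambda/(8k)$, and let $A$ be the set of points within distance $r$ of an atom of $P'$. Its length is at most $\Lambda/4$. Any convolution of $P$ with a probability measure has density at most $1/\Lambda$, so it gives $A$ mass at most $1/4$.

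By Chebyshev's inequality, $\tilde P'(A^c)\le3/(\alpha r^2)$. Thus (13) and the Cauchy–Schwarz inequality give

$$\frac32\ge\frac{\tilde P(A^c)^2}{\tilde P'(A^c)}\ge\frac{3\alpha r^2}{16}.$$

Hence $k\ge\Lambda\sqrt\alpha/23$, which settles the case $\varepsilon\ge1/64$.

For smaller $\varepsilon$, put $\theta=6/r$ and let $F(t)=(1-\cos\theta t)/(\pi\theta t^2)$ be the Fejér density. Its characteristic function is $(1-|\xi|/\theta)_+$, and its mass outside $[-r,r]$ is at most $4/(\pi\theta r)<1/4$. Let $b$ be the function with

$$\int e^{i\xi t}b(t)\,dt=M(\xi):=(1-|\xi|/\theta)_+/\chi(\xi).$$

By Lemma 6, $|M|\le|\chi(\theta)|^{-1}$ and, almost everywhere,
$$\theta|M'|\le(1+V\theta^2)|\chi(\theta)|^{-1}\le|\chi(\theta)|^{-3}.$$
The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|b\|_1^2\le\frac\pi\theta\int(1+\theta^2t^2)|b|^2dt=\frac1{2\theta}\int_{-\theta}^\theta\big(|M|^2+\theta^2|M'|^2\big)d\xi\le2e^{6\pi H(\theta)}.$$

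Since $(P'-P)*F=(\tilde P'-\tilde P)*b$, we conclude that

$$\tfrac12\le((P'-P)*F)(A)\le\|g_p-g_q\|_1\|b\|_1\le\big(2\varepsilon e^{6\pi H(\theta)}\big)^{1/2}.$$

Therefore $6\pi H(\theta)\ge L-\log8\ge L/2$. The lower bound follows because $H(\theta)\le\min(\theta,\theta^2/\alpha)$ and $k=\Lambda\theta/48$. □

When the dimension is large compared with $\log m$, the following bound can be better. It is still uniform in the loss, in $\mu$ and in the positions of the inputs.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $\kappa>1$, $0<\varepsilon\le1/2$ and $k\ge C\log(m\kappa)\log(m/\varepsilon)$. For every $p\in\mathcal P$ there is $q\in\mathcal P_k$ such that*
$$(K_p)_{\mathbf x}\preceq(1+\varepsilon)(K_q)_{\mathbf x}$$
*for every set $\mathbf x$ of $m$ points in a Hilbert space. Hence $Q_\mu(\mathcal K_k)\le(1+\varepsilon)Q_\mu(\mathcal K)$ for all samples of size $m$.*

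*Proof.* Any $m$ points embed isometrically in $\mathbb R^m$, so we take $\alpha=m/2$. Write $p=p_0+\dots+p_J$ with $J=\lceil\log_2(m\kappa)\rceil$. Here $p_0$ is the restriction of $p$ to $[1,1+1/m]$, and $p_j$ is its restriction to $(1+2^{j-1}/m,\,1+2^j/m]$.

Apply (10) with $\min(\kappa,1+1/m)$ in place of $\kappa$ and with $\tau=1-1/m$. Since $((m+1)/(m-1))^{m/2}\le3$, the right side is at most $24e^{-\pi^2n/\log8}$. We obtain a measure $q_0$ with $O(\log(1/\varepsilon))$ atoms such that $K_{p_0}\preceq K_{q_0}$. Its mass is at most $1+\varepsilon/2$ times that of $p_0$.

For $j\ge1$ we match moments locally. Let $N=\lceil\log_9(6m/\varepsilon)\rceil$ and let $q_j$ be the Gauss quadrature of $p_j$. It has at most $N$ atoms, all in the convex hull of the support of $p_j$, and the same moments as $p_j$ up to degree $2N-1$.

Fix $\mathbf x$ and $c$, and put $\Phi(s)=(c,G_{\mathbf x}(s)c)$. By Lemma 7 in the appendix, $|\Phi(s)|\le m\Phi(1)$ for $\operatorname{Re}s\ge1$. This half-plane contains the disc centred at the midpoint of the $j$th interval whose radius is three times the half-length. By Cauchy's estimates, $\Phi$ differs on that interval from a polynomial of degree $2N-1$ by at most $\frac32\,9^{-N}m\Phi(1)$. Consequently,

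$$\sum_{j=1}^J\Big|\int\Phi\,d(p_j-q_j)\Big|\le3\cdot9^{-N}m\,\Phi(1)\le\frac\varepsilon2\Phi(1).$$

Let $q'$ be the sum of $q_0,\dots,q_J$ and a mass $\varepsilon/2$ at $s=1$. It does not depend on $\mathbf x$ or $c$, its mass is at most $1+\varepsilon$, and $\int\Phi\,dp\le\int\Phi\,dq'$. Its normalization is the required measure $q$. □

By Schoenberg's theorem [15], the continuous normalized radial kernels which are positive semi-definite in every dimension have the form $h(\|x-t\|^2)$, where $h(r)=\int_0^\infty e^{-\omega r}d\sigma(\omega)$ and $\sigma$ is a probability measure. Examples are the Laplace, Matérn and inverse multiquadric kernels.

**Corollary 1.** *For every such $h$, the upper bounds in Theorems 1–3 hold, with the same constants, for the basic kernels $h(\|x-t\|^2/s)$, $s\in[1,\kappa]$.*

*Proof.* The dominating measure $q$ does not depend on the inputs. Apply the Gaussian matrix inequality to the inputs $\sqrt\omega\,x_j$ and integrate with respect to $\sigma$. □

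## 4 The Number of Atoms of an Exactly Optimal Kernel

We now show that the bound $m$ of Lemma 1 is attained by Gaussians, however short the interval of variances. Linear growth in $m$ occurs already on the real line.

**Theorem 4.** *Let $\mu>0$, let $Q$ be the square loss, and let $p\in\mathcal P$ be supported on exactly $k$ points. In each of the following cases there is a sample of size $m$ in $\mathbb R^d$ for which $p$ is the only minimizer of $q\mapsto Q_\mu(K_q)$ over $\mathcal P$:*

*(a) $m=k\ge16$ and $d\ge m-1$;*

*(b) $m=2k+1$ and $d\ge1$.*

*Proof.* We use the parameter $\omega=1/s$, and write $\omega_1,\dots,\omega_k$ for the atoms of $p$ and $G_{\mathbf x}(\omega)$ for the Gram matrix. It suffices to find $\mathbf x$ and $c$ with two properties:

(i) $\phi(\omega):=(c,G_{\mathbf x}(\omega)c)$ attains its maximum over $(0,\infty)$ precisely at $\omega_1,\dots,\omega_k$;

(ii) the vectors $G_{\mathbf x}(\omega_j)c$, $j\in\mathbb N_k$, are linearly independent.

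Indeed, put $y=((K_p)_{\mathbf x}+\mu I)c$. By (5) and (i), every $q\in\mathcal P$ satisfies

$$Q_\mu(K_q)/\mu\ge2(c,y)-\int\phi\,dq-\mu\|c\|^2\ge Q_\mu(K_p)/\mu.$$

Equality forces $q$ to be supported on the $\omega_j$ and to satisfy $(K_q)_{\mathbf x}c=(K_p)_{\mathbf x}c$. Then $q=p$ by (ii).

*Case (a).* Apply the Hobby–Rice theorem (Theorem 6) to the $2m$ functions $e^{-\omega_jt}$ and $te^{-\omega_jt}$ on $[0,1]$. It gives a sign function $\zeta$, constant on each of $r\le2m+1$ intervals, such that

$$P(\omega):=\omega\int_0^1\zeta(t)e^{-\omega t}dt=\sum_{l=1}^r\big(e^{-\omega\beta_l}-e^{-\omega\beta_l'}\big)$$

has a double zero at every $\omega_j$. Here $\beta_l$ and $\beta_l'$ are the endpoints of the $l$th interval, suitably ordered. The function $P$ is nonzero, has at most $2m+2$ distinct exponents, and also vanishes at $0$. It therefore has no further real zeros, counting multiplicity. Changing the sign of $\zeta$ if necessary, we have $P\le0$ on $(0,\infty)$, with equality precisely at the $\omega_j$.

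Let $n=m-1$. Put $c_j=(-1)^{j+1}$ for $j<n$ and $c_n=1$, so that $\Sigma:=c_1+\dots+c_n\in\{1,2\}$. Put $c_m=(n-\Sigma^2)/(2\Sigma)>0$. Then

$$\sum_{1\le i<j\le m}c_ic_j=0. \tag{14}$$

We call $c_ic_j$ the weight of the pair $\{i,j\}$. We assign to each pair a number $a_{ij}$, using free real parameters $t_1,\dots,t_n$.

1. For $2\le j\le n$, let $j'$ be the largest index below $j$ with $c_{j'}=-c_j$. Thus $j'=j-1$, except that $n'=n-2$ when $n$ is even. Let $j^+=j+1$ for $j<n$, and $n^+=1$. Assign $t_j$ to both $\{j,j^+\}$ and $\{j',j^+\}$. These two pairs have opposite weights, and all the $2(n-1)$ pairs so used are distinct.
2. Assign $\beta_1,\dots,\beta_r$ to $r$ unused pairs in $\mathbb N_n$ of weight $1$, and $\beta_1',\dots,\beta_r'$ to $r$ unused pairs in $\mathbb N_n$ of weight $-1$. This is possible: $\mathbb N_n$ contains at least $(m-2)^2/4$ pairs of each weight, and $(m-2)^2/4\ge3m-1\ge n-1+r$ for $m\ge16$.
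3. Assign $t_1$ to all remaining pairs. Their weights sum to zero by (14), and they include every pair containing $m$.

For $t_1,\dots,t_n\in(0,1)$ and all large $t_0$, there are points in $\mathbb R^{m-1}$ with $\|x_i-x_j\|^2=t_0+a_{ij}$ for $i\ne j$. Indeed, after division by $t_0$ these numbers are a small perturbation of the squared edge lengths of a regular simplex. The contributions of steps 1 and 3 to $\phi$ cancel, so

$$\phi(\omega)=\|c\|^2+2e^{-\omega t_0}P(\omega).$$

This gives (i) on a nonempty open set of parameters $(t_0,\dots,t_n)$.

For (ii), let $z=(c_1^2,\dots,c_m^2)$ and write

$$\operatorname{diag}(c)\,G_{\mathbf x}(\omega)c=z+e^{-\omega t_0}\Big(b(\omega)+\sum_{l=1}^ne^{-\omega t_l}v_l\Big). \tag{15}$$

The vector $b(\omega)$ comes from step 2, and its coordinates sum to $2P(\omega)$. The vector $v_l$ is the sum of $c_ic_j(e_i+e_j)$ over the pairs which were assigned $t_l$. Thus $v_l=\pm(e_l-e_{l'})$ for $l\ge2$, while $v_1$ has coordinate sum zero and last coordinate $c_m\Sigma\ne0$. Hence $v_1,\dots,v_n$ form a basis of the vectors with coordinate sum zero.

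The determinant of the vectors (15) at $\omega_1,\dots,\omega_m$ is a real analytic function of $(t_0,\dots,t_n)\in\mathbb R^m$. Set $t_0=0$ and expand it multilinearly. Terms in which some $v_l$ is repeated vanish, and the others are multiples of distinct exponentials in $t_1,\dots,t_n$. The coefficient of $\exp(-\sum_{l\le n}\omega_lt_l)$ is

$$\det\big(v_1,\dots,v_n,\ z+b(\omega_m)\big).$$

It is nonzero, because the last column has coordinate sum $\|c\|^2$. So the determinant does not vanish identically, and it is nonzero somewhere in the open set found above. This proves (ii).

*Case (b).* Take the points $x_j=j$ on a line. Then

$$\phi(\omega)=\|c\|^2+2\sum_{l=1}^{2k}a_l(c)e^{-\omega l^2},\qquad a_l(c):=\sum_ic_ic_{i+l}.$$

Choose a nonzero sum $P(\omega)=\sum_{l=0}^{2k}b_le^{-\omega l^2}$ with double zeros at the $\omega_j$. It has no other real zeros, counting multiplicity, so we may assume $P\le0$.

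With $c_1=1$, the map $(c_2,\dots,c_m)\mapsto(a_1,\dots,a_{2k})$ fixes the origin and has derivative the identity there. For small $\eta>0$ we can therefore solve $a_l(c)=\eta b_l$, $1\le l\le2k$, with $c$ close to $e_1$. This gives (i).

The vectors $G_{\mathbf x}(\omega_j)e_1=(e^{-\omega_jl^2})_{l=0}^{2k}$ are independent, since a nonzero sum of $k$ exponentials has fewer than $k$ real zeros. Property (ii) follows by continuity. □

## 5 Conclusion

For Gaussian basic kernels, the bound $m+1$ of [1] gives way to a sharp description. An exact minimizer needs $m$ atoms in the worst case. A minimizer up to a factor $1+\varepsilon$ needs the number of atoms in (3), whatever the sample size, the loss and the regularization parameter. For fixed $d$ and $\kappa$, the worst relative error of $k$ atoms is $\rho^{-k}$ up to polynomial factors.

We have not determined the power of $k$ in Theorem 1, and we do not claim that Theorem 3 is optimal. Lemma 3 relies on the parameter being one-dimensional, so sharp bounds for Gaussians with a learned covariance matrix will need a different argument.

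## A Appendix

We use two classical theorems. By Zolotarev's solution of his extremal problem, $Z_n(\kappa)$ is the Zolotarev number of the intervals $[-\kappa,-1]$ and $[1,\kappa]$. The following bounds for it are in [2, Section 3], where the symbol $\rho$ denotes the square root of ours.

**Theorem 5.** *For $\kappa>1$, $n\ge1$ and $\rho$ as in (7), we have $\rho^{-n}\le Z_n(\kappa)\le4\rho^{-n}$ and $\log\rho\ge\pi^2/\log(4\kappa)$.*

The second is the theorem of Hobby and Rice [7].

**Theorem 6.** *Given real integrable functions $f_1,\dots,f_n$ on $[0,1]$, there is a step function $\zeta:[0,1]\to\{-1,1\}$ with at most $n$ sign changes such that $\int_0^1\zeta f_i\,dt=0$ for all $i$.*

Next we collect standard facts about the gamma distribution, in the notation of the proof of Theorem 2.

**Lemma 6.** *Let $\alpha\ge1/2$. Then $V\le3/\alpha$, and $|\chi|$ is even and decreasing on $[0,\infty)$. For $\theta,r\ge0$ and $\xi\in\mathbb R$,*

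$$\max\{e^{H(\theta)},\,1+V\theta^2\}\le|\chi(\theta)|^{-2}\le e^{2\pi H(\theta)},\qquad|\chi'(\xi)|\le V|\xi||\chi(\xi)|,$$

$$\mathbb P(|\log(X/\alpha)|>r)\le2e^{-\alpha r^2/(2+r)}.$$

*Proof.* We have $\mathbb EX^{-i\xi}=\Gamma(\alpha-i\xi)/\Gamma(\alpha)$. The Weierstrass product therefore gives

$$\chi(\xi)=\prod_{n\ge0}\frac{e^{-i\xi/(\alpha+n)}}{1-i\xi/(\alpha+n)},\qquad|\chi(\xi)|^{-2}=\prod_{n\ge0}\Big(1+\frac{\xi^2}{(\alpha+n)^2}\Big).$$

Hence $V=\sum_n(\alpha+n)^{-2}\le\alpha^{-1}+\alpha^{-2}\le3/\alpha$. The monotonicity and the bound by $1+V\theta^2$ can be read off the second product. Logarithmic differentiation of the first gives the bound on $\chi'$.

Since $\log(1+\theta^2/x^2)\ge\theta^2/(x+\theta)^2$, comparison with an integral over $[\alpha,\infty)$ shows that $\log|\chi(\theta)|^{-2}\ge H(\theta)$. In the other direction, the second product is at most its value for $\alpha=1/2$, which is $\cosh\pi\theta$. Thus
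$$\log|\chi(\theta)|^{-2}\le\min(V\theta^2,\pi\theta)\le2\pi H(\theta).$$

Finally, Chernoff's bounds for the two tails are $\exp(-\alpha(e^{\pm r}-1\mp r))$, and $e^{\pm r}-1\mp r\ge r^2/(2+r)$. □

The next lemma controls Gaussian Gram matrices with a complex variance. Its limiting case $s=\infty$ is an instance of Vybíral's inequality [17], and the proof uses the same comparison of trace and Hilbert–Schmidt norms.

**Lemma 7.** *For $x_1,\dots,x_m\in\mathbb R^d$, $c\in\mathbb R^m$ and $\operatorname{Re}s\ge1$,*

$$\Big|\sum_{i,j}c_ic_je^{-\|x_i-x_j\|^2/s}\Big|\le m\sum_{i,j}c_ic_je^{-\|x_i-x_j\|^2}.$$

*Proof.* Let $\mathcal F_d$ be the orthogonal sum of the symmetric tensor powers of $\mathbb C^d$, and let $e(x)=\bigoplus_nx^{\otimes n}/\sqrt{n!}$. Then $\langle e(x),e(t)\rangle=e^{\langle x,t\rangle}$. For real $x$ put $\psi_x=e^{-\|x\|^2/2}e(x)$.

The self-adjoint operator $M=\sum_ic_i\psi_{x_i}\psi_{x_i}^*$ has rank at most $m$, and
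$$\operatorname{tr}M^2=\sum_{i,j}c_ic_je^{-\|x_i-x_j\|^2}.$$

Define $A$ on $\mathbb C^{2d}$ by $A(x,t)=(x-(x-t)/s,\ t+(x-t)/s)$. This operator is normal with eigenvalues $1$ and $1-2/s$, so it is a contraction when $\operatorname{Re}s\ge1$. Hence $\tilde A=\bigoplus_nA^{\otimes n}$ is a contraction of $\mathcal F_{2d}$, and $\tilde Ae(v)=e(Av)$.

Identify $\mathcal F_d\otimes\mathcal F_d$ with $\mathcal F_{2d}$ by the unitary map $e(x)\otimes e(t)\mapsto e((x,t))$. For real $v=(x,t)$ we get

$$\langle\tilde A(\psi_x\otimes\psi_t),\psi_x\otimes\psi_t\rangle=e^{\langle Av,v\rangle-\|v\|^2}=e^{-\|x-t\|^2/s}.$$

The sum to be estimated therefore equals $\operatorname{tr}(\tilde A(M\otimes M))$. Its modulus is at most $(\operatorname{tr}|M|)^2\le m\operatorname{tr}M^2$. □

**Proof of Lemma 3.** Replacing $d\nu$ by $e^{-u_0s}d\nu$, we may assume $u_0=0$. We may also assume that the support of $\nu$ has more than $n+1$ points, since otherwise $\nu'=\nu$ will do.

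Call a function space *exponential* if it is spanned by the functions $s^je^{-us}$, where $u$ ranges over a finite set of reals and $0\le j<r_u$. By Rolle's theorem, a nonzero element of an exponential space of dimension $r$ has at most $r-1$ real zeros, counting multiplicity. Define the *index* of a subset of $I$ by counting interior points twice and endpoints once. Two facts follow for an exponential space of dimension $r$.

(a) If a nonzero element is nonnegative on $I$, then its zero set in $I$ has index at most $r-1$.

(b) Every subset of $I$ of index $i\le r-1$ is the zero set in $I$ of an element which is nonnegative on $I$. Indeed, an exponential subspace of dimension $i+1$ contains a nonzero element with the prescribed double and simple zeros. It has no further zeros, counting multiplicity, so it has one sign on $I$.

Let $\mathcal V$ be spanned by $1$ and the functions $e^{-u_is}$ and $se^{-u_is}$, $i\in\mathbb N_n$. Its dimension is $2n+1$. The functional on $\mathcal V$ defined by $\nu$ is interior to the cone of functionals defined by positive measures on $I$. Otherwise a nonzero nonnegative element of $\mathcal V$ would vanish on the support of $\nu$, contrary to (a).

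Among the positive measures which agree with $\nu$ on $\mathcal V$, let $\nu'$ minimize $\int s\,d\nu'$. It exists by compactness, since $1\in\mathcal V$. The minimum value is a finite, convex and positively homogeneous function on the cone, so it has a subgradient at an interior point. This gives $v\in\mathcal V$ with $s-v(s)\ge0$ on $I$ and $\int(s-v)\,d\nu'=0$. Applying (a) to the span of $\mathcal V$ and $s$, we see that the support of $\nu'$ has index at most $2n+1$. So it has at most $n+1$ points.

The function $\Delta=\hat\nu'-\hat\nu$ vanishes at $0$ and to second order at $u_1,\dots,u_n$. Suppose that it had one more real zero, counting multiplicity. Then $\nu'-\nu$ would annihilate an exponential space of dimension $2n+2$. By (b), the support of $\nu$ would lie in that of $\nu'$, which is a contradiction.

Hence $\Delta$ does not change sign on $(0,\infty)$, and $\Delta'(0)\ne0$. By minimality, $\Delta'(0)=\int s\,d(\nu-\nu')\ge0$. Therefore $\Delta\ge0$ on $[0,\infty)$. □

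**Proof of Lemma 5.** Put $F(\xi)=w(\|\xi\|^2)^{1/2}\gamma_p(\xi)$ and $f(x)=\int e^{2i(\xi,x)}F(\xi)\,d\xi$. The function $f$ is real and continuous. Let $x_1,x_2,\dots$ be a dense sequence of distinct points in $\mathbb R^d$, and let $y_j=f(x_j)$.

Let $V_m(q)$ be the quantity (5) for the kernel $K_q$ and the first $m$ examples. It is continuous in $q$ and nondecreasing in $m$. Its limit $V_\infty(q)$ is the supremum of the expression in (5) over all finitely supported sequences $c$.

The term $\mu\|c\|^2$ does not affect this supremum. Indeed, we may split each $c_j$ into $N$ equal parts placed at distinct sample points close to $x_j$. This divides $\|c\|^2$ by $N$ and changes the other two terms arbitrarily little. Hence, by (6),

$$V_\infty(q)=\sup_\psi\int\big(2F\operatorname{Re}\psi-|\psi|^2\gamma_q\big)\,d\xi,\qquad\psi(\xi)=\sum_jc_je^{2i(\xi,x_j)},\quad c_j\in\mathbb R.$$

By uniqueness of the Fourier transform, these sums are dense among the functions $\psi\in L^2((\gamma_p+\gamma_q)d\xi)$ with $\psi(-\xi)=\overline{\psi(\xi)}$. The integral is continuous on that space. The integrand never exceeds $F^2/\gamma_q$, and for $\psi=\min(N,F/\gamma_q)$ it increases to this bound as $N\to\infty$. Thus

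$$V_\infty(q)=\int_{\mathbb R^d}\frac{F^2}{\gamma_q}\,d\xi=\int_0^\infty w\,\frac{g_p^2}{g_q}\,du.$$

For the first $m$ examples we have $Q_\mu(\mathcal K)/\mu\le V_m(p)\le V_\infty(p)=\int w\,g_p\,du$. By hypothesis, the sets

$$\{q\in\mathcal S:V_m(q)\le(1+\varepsilon)V_\infty(p)\}$$

are therefore nonempty. They are compact and decrease with $m$, and any $q$ in their intersection satisfies (8). □
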